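# Runge–Kutta Hamiltonian Deep Neural Networks with Guaranteed Non-vanishing Gradients Are Symplectic or of Order One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamiltonian Deep Neural Networks (H-DNNs) avoid vanishing gradients when their layers come from a symplectic integrator. We ask which other integrators give this guarantee, and answer the question for Runge–Kutta methods and for partitioned Runge–Kutta methods on separable networks. For sigmoidal activations, small steps and sufficiently wide networks, we determine exactly the set of all backward sensitivity matrices. Only four sets occur. In particular, a non-symplectic method of order two or more realizes every matrix with positive determinant, and we find the sharp rate at which its gradients can vanish. Among non-symplectic methods, precisely the first-order ones whose leading error has the sign of forward Euler keep the guarantee, and they protect exactly one singular value. Finally, for explicit methods and unrestricted weights, we prove a dichotomy governed by a cycle condition on the tableau: either all sensitivity matrices have norm at least one, or one of them is the zero matrix.

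**Index Terms:** Deep neural networks, Hamiltonian systems, Runge–Kutta methods, vanishing gradients.

## I. Introduction

The gradients used to train a deep network pass through its Backward Sensitivity Matrices (BSMs), the Jacobians of the last layer with respect to earlier ones. When these matrices tend to zero with the depth, the first layers stop learning. One remedy is to define the layers by discretizing an Ordinary Differential Equation (ODE) with suitable stability properties [1], [2].

Galimberti, Furieri, Xu and Ferrari-Trecate [3] turned this idea into a guarantee. They discretize a Hamiltonian ODE by Forward Euler (FE), which gives the H₁-DNN, and by Semi-Implicit Euler (S-IE), which gives the H₂-DNN. They prove that the BSMs of an H₂-DNN are symplectic, and hence have norm at least one for all weights and depths. They give no such bound for the H₁-DNN, although it is the architecture used in their image experiments and its BSM norms were observed to stay above one in [4].

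Later work extended the guarantee to modified H₂-DNNs [5], higher-order explicit symplectic schemes [6] and general symplectic networks [7]; see also [8]. In all these results, symplecticity is the sufficient condition. It is natural to ask whether it is necessary, and what a network still guarantees without it.

The literature on geometric integration does not settle this. No Runge–Kutta (RK) method preserves volume for all divergence-free fields [9], [10], while symplectic methods do so for classes larger than the Hamiltonian one [11]. Integrators that contract volume are studied in [12], and Hamiltonians whose FE step is exactly symplectic in [13]. The question for H-DNNs differs in two ways. The requirement is an inequality on arbitrarily long products of Jacobians. Moreover, the Hamiltonians of [3] are convex whenever the activation is monotone, and convexity changes the answer.

### A. Contributions

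We make three contributions.

First, for small steps we determine the set of all BSMs (Theorem 1). It is the symplectic group, that group together with all matrices of determinant above one, that group together with all matrices of determinant between zero and one, or the set of all matrices of positive determinant. This gives a necessary and sufficient condition for non-vanishing gradients. For methods of order at least two, the condition is symplecticity.

Second, when the guarantee fails, we construct periodic networks whose gradients vanish exponentially on an open set of inputs. The exponent is optimal up to a constant factor (Proposition 1).

Third, we characterize the explicit methods that give the guarantee for all steps and weights (Theorem 2). FE is one of them. Hence the bound of [3] also holds for H₁-DNNs with nondecreasing activations, even when the interconnection matrix varies across layers.

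Section II defines the networks. Sections III and IV treat small and arbitrary steps. Section V gives examples and Section VI concludes. The longer proofs are in the appendices.

### B. Notation

The vector of ones is $\mathbf 1$, the $i$-th unit vector is $e_i$, and $\|\cdot\|$ is the spectral norm. Scalar functions act entrywise. For $n=2d$, let

$$J_0=\begin{bmatrix}0&-I_d\\ I_d&0\end{bmatrix},\qquad \mathrm{Sp}(n)=\{X: X^\top J_0X=J_0\}.$$

The coefficient of $h^r$ in the Taylor series of $F$ at $h=0$ is $[F]_r$. Jacobians are in numerator layout, so our BSMs are the transposes of those in [3]. This does not affect the results.

## II. Runge–Kutta H-DNNs

This section introduces the networks and the coefficients that govern their gradients. It then gives two identities for the Jacobian of one layer.

### A. Layer equations

Following [3], layer $j$ maps $y_j\in\mathbb R^n$ to $y_{j+1}$ by one step of size $h>0$ for

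$$\dot y=f(y)=JK^\top\sigma(Ky+b). \tag{1}$$

The weights $(J,K,b)=(J_j,K_j,b_j)$ are constant during the step, $K$ is square, and $J$ is skew-symmetric. The BSMs are the matrices $\partial y_N/\partial y_j$.

The layer is *separable* if $y=(p,q)$, $J=\left[\begin{smallmatrix}0&-X^\top\\X&0\end{smallmatrix}\right]$ and $K=\mathrm{diag}(K_p,K_q)$. Then (1) reads $\dot p=f_p(q)$, $\dot q=f_q(p)$.

**Definition 1.** An activation $\sigma$ is a *sigmoid* if it is real-analytic and bounded, $\sigma'>0$, and $\sigma^{(k)}/\sigma'$ is bounded for each $k\ge2$.

Examples are $\tanh$, $\arctan$ and the logistic function. For a sigmoid, $\sigma'$ is integrable and $\log\sigma'$ is Lipschitz. Hence all derivatives of $\sigma$ are bounded, are integrable, and tend to zero at $\pm\infty$.

An RK method with $s$ stages, matrix $A=(a_{ij})$ and weights $w$ defines the layer

$$Y_i=y+h\sum_ja_{ij}f(Y_j),\qquad y^+=y+h\sum_jw_jf(Y_j).$$

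A Partitioned RK (PRK) method is applied to separable layers only. Its stages are split into disjoint sets $\mathcal I_p$ and $\mathcal I_q$, and

$$\begin{aligned}
P_i&=p+h\sum_{j\in\mathcal I_q}a_{ij}f_p(Q_j)\quad(i\in\mathcal I_p),&\quad p^+&=p+h\sum_{j\in\mathcal I_q}w_jf_p(Q_j),\\
Q_i&=q+h\sum_{j\in\mathcal I_p}a_{ij}f_q(P_j)\quad(i\in\mathcal I_q),&\quad q^+&=q+h\sum_{j\in\mathcal I_p}w_jf_q(P_j).
\end{aligned}$$

The H₁-DNN uses the RK method $A=0$, $w=1$. The explicit H₂-DNN uses the PRK method with $\mathcal I_q=\{1\}$, $\mathcal I_p=\{2\}$, $a_{12}=0$ and $a_{21}=w_1=w_2=1$.

A method is *explicit* if $a_{ij}=0$ for $j\ge i$. For other methods, we take $h$ so small that the stage equations have a unique solution by contraction.

### B. Coefficients of the method

To treat both families together, put $\mathcal I_p=\mathcal I_q=\{1,\dots,s\}$ for an RK method. Stages $i,j$ are *linked* if one lies in $\mathcal I_p$ and the other in $\mathcal I_q$. For linked stages, set

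$$c_{ij}=w_j-a_{ij},\qquad m_{ij}=c_{ij}c_{ji}-a_{ij}a_{ji}=w_iw_j-w_ia_{ij}-w_ja_{ji}.$$

For other pairs, set $a_{ij}=c_{ij}=m_{ij}=0$. Let $C=(c_{ij})$, $M=(m_{ij})$ and

$$\kappa=\sum_{i\in\mathcal I_p}\sum_{j\in\mathcal I_q}m_{ij}.$$

The method is *symplectic* if $M=0$, which is the classical condition [14, Sec. VI.4].

We assume throughout that the method is *consistent*: the weights sum to one over each of $\mathcal I_p$ and $\mathcal I_q$. Every method of order at least two then has $\kappa=0$. For an RK method, $\kappa=1-2w^\top A\mathbf 1$, and the local error is $-\frac{\kappa}{2}h^2f'f+O(h^3)$. FE has $\kappa=1$.

We also assume that no stages are redundant, in the sense of [15]. Let $A_{pq}$ be the submatrix of $A$ with rows $\mathcal I_p$ and columns $\mathcal I_q$, and define $A_{qp}$ likewise. Given partitions of $\mathcal I_p$ and $\mathcal I_q$, let $\mathcal Z_p$ and $\mathcal Z_q$ be the spaces of vectors that are constant on their classes. The method is *irreducible* if

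$$A_{pq}\mathcal Z_q\subseteq\mathcal Z_p,\qquad A_{qp}\mathcal Z_p\subseteq\mathcal Z_q \tag{2}$$

hold only when all classes are singletons. This assumption costs nothing. Under (2), stages in one class always coincide and can be merged without changing the layer. For an RK method, one merges along the partition defined by $\mathcal Z_p\cap\mathcal Z_q$.

### C. Sensitivity of one layer

It is convenient to describe a layer neuron by neuron, and to allow couplings that are not skew-symmetric.

A *circuit* consists of finitely many neurons, each of type $p$ or $q$, a vector $u$ of preactivations, and a coupling matrix $V$ with zero diagonal. It is *bipartite* if $V_{kl}=0$ whenever $k$ and $l$ have the same type. For PRK methods, only bipartite circuits are allowed.

Let $\mathcal I_k$ be the stage set of the type of neuron $k$. Let $A_{kl},C_{kl},M_{kl}$ be the submatrices with rows $\mathcal I_k$ and columns $\mathcal I_l$, and let $\mathbf w_k$ be the restriction of $w$ to $\mathcal I_k$. The *stage vectors* $U_k\in\mathbb R^{\mathcal I_k}$ solve

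$$U_k=u_k\mathbf 1+h\sum_lV_{kl}A_{kl}\,\sigma(U_l). \tag{3}$$

With $D_l=\mathrm{diag}\,\sigma'(U_l)$, define block matrices $\mathcal A,\mathcal C$ and a scalar $\Delta$ by

$$\mathcal A_{kl}=V_{kl}A_{kl}D_l,\qquad \mathcal C_{kl}=V_{kl}C_{kl}D_l,\qquad \Delta(h,u,V)=\frac{\det(I+h\mathcal C)}{\det(I-h\mathcal A)}.$$

For a sigmoid, $\Delta$ is analytic near $h=0$, and $[\Delta]_r$ is a homogeneous polynomial of degree $r$ in $V$.

A layer with input $y$ defines the circuit

$$u=Ky+b,\qquad V=W:=KJK^\top.$$

In the separable case, the first $d$ neurons have type $p$, the others have type $q$, and the circuit is bipartite. If $v_l^\top$ are the rows of $K$, then

$$y^+=y+h\sum_lJv_l\,\mathbf w_l^\top\sigma(U_l). \tag{4}$$

Conversely, every skew-symmetric circuit comes from a layer with $J=J_0$ in every sufficiently large even width, after adding uncoupled neurons. Take $K=[\,I\ \ V/2\,]$, padded with zeros. A bipartite circuit comes from the separable layer with $K_p=I$ and $K_q=V_{qp}$, again padded with zeros.

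**Lemma 1.** *The Jacobian $\Psi=\partial y^+/\partial y$ of a layer has the form $I+hJK^\top\Theta K$, where $\Theta$ depends only on $(h,u,W)$. Moreover,*

$$\det\Psi=\Delta(h,u,W). \tag{5}$$

*If $J=J_0$ and $Z_k=\partial\sigma(U_k)/\partial y$, then*

$$\Psi^\top J_0\Psi-J_0=h^2\sum_{k,l}W_{kl}\,Z_k^\top M_{kl}Z_l. \tag{6}$$

Identity (5) is a neuron-wise form of [11, Lemma 2.1], and (6) is the computation behind the condition $M=0$ in [14]. Appendix B-A derives both in our notation.

## III. Small-Step Analysis

In this section, $\sigma$ is a sigmoid, $n$ is even, and $J_j=J_0$ in all layers. We first determine how one layer changes volume. We then show that this information determines the set of all BSMs. Last, we quantify how fast gradients can vanish.

### A. Volume change across one layer

When $\kappa\ne0$, the change of volume has a fixed sign. The estimate has to be a relative one, since saturated neurons make the leading term arbitrarily small.

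**Lemma 2.** *Fix $n$ and $R>0$, and let $E^2=\sum_{k,l}W_{kl}^2\,\sigma'(u_k)\sigma'(u_l)$. Then*

$$\log\det\Psi=\tfrac12h^2E^2\,\big(\kappa+O(h)\big),$$

*uniformly in $u\in\mathbb R^n$ and $\|K\|\le R$.*

*Proof.* Put $\eta_k=\sigma'(u_k)$. Since $\sigma$ is bounded, $U_k=u_k\mathbf 1+O(h)$. Since $\log\sigma'$ is Lipschitz, $D_k=\eta_k(I+O(h))$.

Conjugation by $\mathrm{diag}(\sqrt{\eta_k}\,I)$ turns the blocks of $\mathcal C$ into $\sqrt{\eta_k\eta_l}\,W_{kl}C_{kl}(I+O(h))$, and similarly for $\mathcal A$. Both conjugated matrices have zero trace and Frobenius norm $O(E)$, and $E$ is bounded. Expanding the logarithms in (5) gives

$$\begin{aligned}
\log\det\Psi&=-\tfrac{h^2}{2}\big(\operatorname{tr}\mathcal C^2-\operatorname{tr}\mathcal A^2\big)+O(h^3E^3)\\
&=\tfrac{h^2}{2}\sum_{k,l}W_{kl}^2\eta_k\eta_l\operatorname{tr}(C_{kl}C_{lk}-A_{kl}A_{lk})+O(h^3E^2).
\end{aligned}$$

Whenever $W_{kl}\ne0$, the last trace equals $\mathbf 1^\top M_{kl}\mathbf 1=\kappa$. ∎

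When $\kappa=0$, one might hope that convexity gives a sign to the first nonzero term of higher order. The next lemma, proved in Appendix B-B, shows that this never happens.

**Lemma 3.** *Let $M\neq0$. There is an integer $r\ge2$ such that every layer satisfies $\Psi^\top J_0\Psi=J_0+O(h^r)$, and the following hold.*

*i) If $\kappa\ne0$, then $r=2$.*

*ii) If $\kappa=0$, there are two separable layers, with $K$ and $u$ independent of $h$, for which*

$$\det\Psi=1+\gamma_\pm h^r+O(h^{r+1}),\qquad\gamma_-<0<\gamma_+.$$

Thus $r-1$ is the pseudo-symplectic order [16] of the method on the class (1).

### B. The set of all BSMs

Let $\mathcal S=\mathcal S(n,R,h)$ be the set of all BSMs of networks of width $n$ with $\|K_j\|\le R$, over all depths, biases and inputs.

**Lemma 4.** *The set $\mathcal S$ is the semigroup generated by the Jacobians of single layers, and it contains $\mathrm{Sp}(n)$.*

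*Proof.* For fixed $h$, the Jacobian of a layer depends only on $(K,u)$. The bias can produce any $u$ at any input, which proves the first claim.

If $K$ has a single nonzero row $v_k^\top$, then $W=0$ and $\Psi=I+h\sigma'(u_k)J_0v_kv_k^\top$. Take $v_k$ supported on the $p$ or on the $q$ coordinates. Products of such Jacobians give

$$L_1(B)=\begin{bmatrix}I&0\\B&I\end{bmatrix},\qquad L_2(B)=\begin{bmatrix}I&-B\\0&I\end{bmatrix}$$

for every positive semidefinite $B$. Since $(L_2(I)L_1(I))^6=I$, the semigroup also contains $L_1(-I)$ and $L_2(-I)$. It therefore contains $L_1(B)$ and $L_2(B)$ for all symmetric $B$. Every symplectic matrix is a finite product of such matrices [17]. ∎

A single non-symplectic layer enlarges this semigroup drastically. The next lemma, proved in Appendix B-C, is in the spirit of covering theorems for conjugacy classes [18].

**Lemma 5.** *For each even $n\ge4$ there is an integer $\mu\geq1$ with the following property. Let a matrix semigroup contain $\mathrm{Sp}(n)$ and a matrix $\Psi$ such that $0<\det\Psi\ne1$ and $J_0^{-1}\Psi^\top J_0\Psi$ has the eigenvalue $1$. Then it contains every matrix of determinant $(\det\Psi)^\mu$.*

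We can now state the main result.

**Theorem 1.** *Fix a sigmoid and a consistent, irreducible RK or PRK method. There is $n_0$ such that, for every even $n\ge n_0$, every $R>0$ and all sufficiently small $h>0$,*

$$\mathcal S=\begin{cases}
\mathrm{Sp}(n)&\text{if }M=0,\\
\mathrm{Sp}(n)\cup\{X:\det X>1\}&\text{if }\kappa>0,\\
\mathrm{Sp}(n)\cup\{X:0<\det X<1\}&\text{if }\kappa<0,\\
\{X:\det X>0\}&\text{if }\kappa=0\text{ and }M\ne0.
\end{cases}$$

*In the first three cases, $n_0=2$.*

*Proof.* If $M=0$, the claim follows from (6) and Lemma 4. Let $M\ne0$.

We first prove the inclusion "$\subseteq$". For small $h$, every layer has $\det\Psi>0$, because $\Psi=I+O(h)$ uniformly. Suppose $\kappa\ne0$. A layer with $W=0$ is symplectic by (6). For any other layer, $\log\det\Psi$ has the strict sign of $\kappa$ by Lemma 2. Taking products gives the inclusion.

For "$\supseteq$", suppose $\kappa\ge0$. We choose a separable layer with $\|K\|\le R$ and $\det\Psi>1$ for all small $h$. If $\kappa>0$, take $K_p=K_q=R\,e_1e_1^\top$ and apply Lemma 2. If $\kappa=0$, take the layer with $\gamma_+$ from Lemma 3, pad it with zeros, and scale $K$ down. Scaling preserves the sign of $\gamma_+$ by homogeneity. In this case, choose $n_0$ larger than the widths of both layers in Lemma 3.

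Now replace $K$ by $tK$ for $0\le t\le1$, keeping $u$ fixed. The determinants cover an interval $(1,1+\varepsilon)$. For $n\ge4$, these Jacobians have $I_2$ as a direct summand on the unused plane $(p_d,q_d)$, so Lemma 5 applies. For $n=2$, its conclusion holds with $\mu=1$, because $\mathrm{Sp}(2)=\mathrm{SL}(2)$.

Hence $\mathcal S$ contains all matrices with determinant in $(1,(1+\varepsilon)^\mu)$. Their products give all matrices with determinant above one. If $\kappa\le0$, the same argument gives all matrices with determinant in $(0,1)$. If $\kappa=0$, products of the two kinds give determinant one. ∎

**Corollary 1.** *In the setting of Theorem 1:*

*i) The norms of the BSMs are bounded away from zero if and only if $M=0$ or $\kappa>0$. In that case they are at least $1$.*

*ii) A method of order at least two has this property if and only if it is symplectic.*

*iii) For $n\ge4$, the second largest singular value of the BSMs is bounded away from zero if and only if the method is symplectic. In that case at least $n/2$ singular values are at least $1$.*

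*Proof.* We have $\|X\|\ge|\det X|^{1/n}$, and in the last two cases of Theorem 1 the set $\mathcal S$ contains $\varepsilon I$ for $0<\varepsilon<1$. This proves i) and ii). If $\kappa>0$, then $\mathcal S$ contains $\mathrm{diag}(2\varepsilon^{1-n},\varepsilon,\dots,\varepsilon)$. The singular values of a symplectic matrix come in reciprocal pairs. This proves iii). ∎

### C. How fast gradients can vanish

Theorem 1 concerns one input at a time and gives no bound on the depth. The next result, proved in Appendix B-D, addresses both points.

**Proposition 1.** *In the setting of Theorem 1, let $M\ne0$ and $\kappa\le0$, and let $r$ be as in Lemma 3. There are $\alpha,\beta>0$ such that the following hold for all sufficiently small $h$.*

*i) Every network satisfies $\|\partial y_N/\partial y_0\|\ge\exp(-\alpha Nh^r)$ for all $N$ and all inputs.*

*ii) Some network with periodic weights satisfies $\|\partial y_N/\partial y_0\|\le\alpha\exp(-\beta Nh^r)$ for all $N$ and all inputs in a neighborhood of the origin. The period and the matrices $K_j$ do not depend on $h$.*

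Accuracy therefore postpones the vanishing of gradients to depths of order $h^{-r}$, but does not prevent it.

## IV. Arbitrary Steps and Weights

The guarantee of [3] places no restriction on $h$ or on the weights. Explicit methods define a layer for all such data, so we can ask which of them match it.

**Definition 2.** A method satisfies the *cycle condition* if $c_{ij}c_{ji}\ge0$ for all $i,j$, and

$$c_{i_1i_2}c_{i_2i_3}\cdots c_{i_Li_1}=c_{i_2i_1}c_{i_3i_2}\cdots c_{i_1i_L} \tag{7}$$

for every finite sequence of stages $i_1,\dots,i_L$.

Closed walks decompose into simple cycles, so it suffices to check distinct stages. Equation (7) is Kolmogorov's reversibility criterion, familiar from the symmetrization of matrices [19].

**Theorem 2.** *Consider an explicit, consistent, irreducible RK or PRK method.*

*i) Suppose the cycle condition holds and $\sigma'\ge0$. Then, for every step size, width, depth and choice of the weights $J_j,K_j,b_j$,*

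$$\det\frac{\partial y_N}{\partial y_j}\ge1,\qquad\text{and hence}\qquad\Big\|\frac{\partial y_N}{\partial y_j}\Big\|\ge1.$$

*This includes ReLU, with any nonnegative derivative assigned at the kink.*

*ii) Suppose the cycle condition fails and $\sigma$ is a sigmoid. Then, for every $h>0$, some network with $J_j=J_0$ has $\partial y_N/\partial y_0=0$ at some input.*

*Proof.* i) For an explicit method, $\mathcal A$ is nilpotent, so $\det\Psi=\det(I+h\mathcal C)$. The entry of $\mathcal C$ in row $(k,i)$ and column $(l,j)$ is $W_{kl}c_{ij}\sigma'(U_{l,j})$.

Put $\tilde c_{ij}=\operatorname{sign}(c_{ij})\sqrt{c_{ij}c_{ji}}$, which is symmetric in $i,j$. By (7), the products of $c$ and of $\tilde c$ along any closed walk have the same absolute value. When nonzero, they also have the same sign. By the Leibniz formula, replacing $c$ by $\tilde c$ leaves the determinant unchanged.

The matrix $B$ with entries $W_{kl}\tilde c_{ij}$ is skew-symmetric. With $D=\mathrm{diag}(D_l)$, we obtain

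$$\det\Psi=\det(I+hBD)=\det(I+hD^{1/2}BD^{1/2})\ge1,$$

since the nonzero eigenvalues of a real skew-symmetric matrix form imaginary conjugate pairs.

ii) Appendix B-E constructs a layer with $\det\Psi<0$. Scaling $K$ towards zero yields a layer with singular $\Psi$. Let $X\neq0$ be a BSM. The symplectic group acts transitively on nonzero vectors, so some $S\in\mathrm{Sp}(n)$ maps a nonzero vector in the range of $X$ into $\ker\Psi$. By Lemma 4, whose proof applies for every $h$, the matrix $\Psi SX$ is a BSM. Its rank is smaller than that of $X$. At most $n$ repetitions give the zero matrix. ∎

FE has $C=[1]$, so Theorem 2 covers the H₁-DNN. This special case also follows quickly from the fact that $f'$ has imaginary spectrum [2], [4]; compare [12, Example 2]. We have not found its consequence for BSMs stated before. Among explicit RK methods with the guarantee, FE has the smallest leading error per stage.

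**Corollary 2.** *An explicit $s$-stage RK method satisfying the cycle condition has $\kappa\ge1/s$. Equality holds only for the composition of $s$ FE steps of size $h/s$.*

*Proof.* Here $m_{ij}=c_{ij}c_{ji}\ge0$ and $m_{ii}=w_i^2$, so $\kappa\ge\sum_iw_i^2\ge1/s$. Equality forces $w_i=1/s$ and $c_{ij}c_{ji}=0$ for $j<i$. Since $c_{ji}=w_i\ne0$, this gives $a_{ij}=1/s$. ∎

## V. Examples

Table I applies the results to standard methods.

**Table I.** Classification of standard methods.

| Method | $\kappa$ | Symplectic | BSMs for small steps | Cycle condition |
|---|---|---|---|---|
| S-IE (H₂-DNN), Verlet | $0$ | yes | $\mathrm{Sp}(n)$ | holds |
| Implicit midpoint, Gauss | $0$ | yes | $\mathrm{Sp}(n)$ | not explicit |
| FE (H₁-DNN) | $1$ | no | $\mathrm{Sp}(n)\cup\{\det>1\}$ | holds |
| Backward Euler | $-1$ | no | $\mathrm{Sp}(n)\cup\{0<\det<1\}$ | not explicit |
| Heun, explicit midpoint, RK4 | $0$ | no | $\{\det>0\}$ | fails |
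| Trapezoidal rule | $0$ | no | $\{\det>0\}$ | not explicit |

Linear stability analysis does not predict this table. On the imaginary axis, the stability functions of Heun's method and the trapezoidal rule have modulus at least one, as that of FE does.

**Example 1.** Take the explicit method with $w=(\frac12,\frac12)$ and $a_{21}=a\ne0$. Then $\kappa=1-a$ and $c_{12}c_{21}=\frac12(\frac12-a)$. The guarantee holds for all steps if $a\le\frac12$. It holds for small steps but not for all steps if $\frac12<a<1$. It fails even for small steps if $a\ge1$.

**Example 2.** Apply Heun's method ($a=1$) to $\dot y=J_0\tanh(y+b)$ in $\mathbb R^2$. With $b=0$, this is the system used in [3] to exhibit exploding gradients. If $\mathrm{diag}(x_i,z_i)$ is the matrix of slopes at stage $i$, then

$$\det\Psi=1+\tfrac{h^2}{4}(x_1-x_2)(z_1-z_2)+\tfrac{h^4}{4}x_1x_2z_1z_2.$$

At $u=(\operatorname{artanh}\frac12,\,-\frac h2)$ we have

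$$x_1=\tfrac34,\quad x_2=\operatorname{sech}^2\!\big(u_1+h\tanh\tfrac h2\big),\quad z_1=\operatorname{sech}^2\tfrac h2,\quad z_2=1.$$

For $h=3$, this gives $\det\Psi\approx-0.36$. Hence $\Psi$ is singular for some $h\in(0,3)$. A second layer with the same $u$ and with $K$ equal to a rotation $T$ has Jacobian $T^\top\Psi T$. If $T$ maps the range of $\Psi$ into its kernel, the BSM of these two layers is zero.

## VI. Conclusion

We classified the RK discretizations of H-DNNs, and the PRK discretizations of separable H-DNNs, that guarantee non-vanishing gradients. From order two on, symplecticity is necessary. At order one, convexity gives a second mechanism, which covers the H₁-DNN. It protects one singular value, whereas symplecticity protects half of them.

The negative results are worst-case statements for sigmoids, and they use weights that vary across layers. We have not determined the smallest width $n_0$ in the last case of Theorem 1, nor the classification for networks with identical layers.

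## Appendix A: Two Constructions with Circuits

In this appendix, $\sigma$ is a sigmoid. A circuit is *graded* if its neurons have levels $\ell(k)\in\{0,1,\dots\}$ such that

$$V_{kl}=0\ \text{ if }\ell(k)>\ell(l),\qquad V_{kl}=-V_{lk}\ \text{ if }\ell(k)=\ell(l).$$

It is *feedforward* if, in addition, there is no coupling within a level. In a feedforward circuit, (3) can be solved level by level for every $h$, and the solution is analytic in $h\in\mathbb R$.

The first lemma shows that feedforward circuits distinguish all stages. The second shows that skew-symmetric circuits can imitate one-way couplings.

**Lemma 6.** *Fix $h>0$. For $t\in\{p,q\}$, let $\mathcal U_t$ be the set of stage vectors of neurons of type $t$ in bipartite feedforward circuits. Then $\mathcal U_t$ contains a vector with pairwise distinct entries, and $\sigma(\mathcal U_t)$ spans $\mathbb R^{\mathcal I_t}$.*

*Proof.* The set $\mathcal U_t$ contains $\mathbf 1$ and is a linear space. Indeed, in a disjoint union of circuits one can add a neuron whose preactivation and incoming weights are any linear combination of those of given neurons of type $t$. Adding a neuron with a single incoming weight shows that $A_{pq}\sigma(\mathcal U_q)\subseteq\mathcal U_p$ and $A_{qp}\sigma(\mathcal U_p)\subseteq\mathcal U_q$.

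Partition $\mathcal I_t$ by declaring two stages equivalent if all vectors of $\mathcal U_t$ agree on them. Let $\mathcal Z_t\supseteq\mathcal U_t$ be the corresponding space. A generic $\xi\in\mathcal U_t$ takes different values on different classes.

The span of $\sigma(\mathcal U_t)$ is closed, so it contains the derivative of $\sigma(\lambda\xi+x\mathbf 1)$ with respect to $x$. In particular, it contains $\sigma'(\lambda(\xi-\xi_i\mathbf 1))$. As $\lambda\to\infty$, this vector tends to $\sigma'(0)$ times the indicator of the class of $i$. The span therefore equals $\mathcal Z_t$.

It follows that (2) holds. By irreducibility, all classes are singletons. ∎

**Lemma 7.** *For every graded circuit $(u,V)$, there are matrices $V^\nu\to V$ and skew-symmetric circuits $(u^\nu,W^\nu)$, $\nu=1,2,\dots$, such that*

$$\Delta(h,u^\nu,W^\nu)=\Delta(h,u,V^\nu)$$

*for small $h$, and for all $h$ if the method is explicit. If $V$ is bipartite, so are $V^\nu$ and $W^\nu$.*

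*Proof.* We use the familiar unfolding of a skew-symmetrizable matrix. Let $n_k=\nu^{\ell(k)}$. Define a skew-symmetric matrix $\omega$ by $\omega_{kl}=V_{kl}/n_l$ for $\ell(k)\le\ell(l)$, and put $V^\nu_{kl}=\omega_{kl}n_l$. Then $V^\nu_{kl}=V_{kl}$ for $\ell(k)\le\ell(l)$. For $\ell(k)>\ell(l)$, we have $V^\nu_{kl}=-V_{lk}n_l/n_k\to0=V_{kl}$.

Replace neuron $k$ by $n_k$ copies with the same type and preactivation. Couple each copy of $k$ to each copy of $l$ with weight $\omega_{kl}$. This defines $(u^\nu,W^\nu)$. By uniqueness in (3), every copy of $k$ has the stage vector of $k$ in $(u,V^\nu)$.

The matrices $\mathcal A$ and $\mathcal C$ of the large circuit take values in the subspace of vectors that agree across copies. On that subspace, they act as the corresponding matrices of $(u,V^\nu)$. The determinants defining $\Delta$ are therefore equal. ∎

## Appendix B: Proofs

### A. Proof of Lemma 1

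Let $F_k=\partial U_k/\partial y$, so that $Z_k=D_kF_k$. Differentiating (3) and (4) gives

$$F_k=\mathbf 1v_k^\top+h\sum_lW_{kl}A_{kl}Z_l,\qquad\Psi=I+h\sum_lJv_l\mathbf w_l^\top Z_l. \tag{8}$$

Let $\mathcal K$ be the block column with blocks $\mathbf 1v_k^\top$, and let $\mathcal L$ be the block row with blocks $Jv_l\mathbf w_l^\top D_l$. Then

$$\Psi=I+h\mathcal L(I-h\mathcal A)^{-1}\mathcal K,$$

which has the stated form. Since $\mathcal K\mathcal L=\mathcal A+\mathcal C$, the identity $\det(I+XY)=\det(I+YX)$ gives (5).

For $J=J_0$, the second equation in (8) gives

$$\Psi^\top J_0\Psi-J_0=h\sum_k\big(Z_k^\top\mathbf w_kv_k^\top-v_k\mathbf w_k^\top Z_k\big)+h^2\sum_{k,l}W_{kl}Z_k^\top\mathbf w_k\mathbf w_l^\top Z_l.$$

With $B_k=\mathrm{diag}(\mathbf w_k)$, the first equation in (8) gives

$$Z_k^\top\mathbf w_kv_k^\top=F_k^\top D_kB_kF_k-h\sum_lW_{kl}Z_k^\top B_kA_{kl}Z_l.$$

The first term on the right is symmetric and cancels. Using $W_{lk}=-W_{kl}$, we obtain (6), because $M_{kl}=\mathbf w_k\mathbf w_l^\top-B_kA_{kl}-A_{lk}^\top B_l$ whenever $W_{kl}\ne0$. ∎

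### B. Proof of Lemma 3

For a neuron $k$ of type $p$ and a neuron $l$ of type $q$ in a bipartite circuit, put

$$g(h)=\sigma(U_k)^\top M_{kl}\,\sigma(U_l).$$

Since $M\ne0$, Lemma 6 provides a feedforward circuit with $g(1)\ne0$. By analyticity, some Taylor coefficient of this $g$ is nonzero. Let $\rho$ be the smallest integer such that $[g]_\rho\ne0$ for some bipartite circuit and some such pair $k,l$. Put $r=\rho+2$.

We have $g(0)=\kappa\,\sigma(u_k)\sigma(u_l)$, which proves i).

*Step 1: the defect is $O(h^r)$.* Consider the disjoint union of the circuits of one layer at two inputs $y$ and $\tilde y$. For an RK method, pass to the bipartite double: give each neuron one copy of each type, and couple copies of opposite types by $W$. This does not change the stage vectors.

By the definition of $\rho$, whenever $W_{kl}\ne0$, the Taylor coefficients of order below $\rho$ of

$$\sigma(U_k(y))^\top M_{kl}\,\sigma(U_l(\tilde y))$$

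vanish for all $y,\tilde y$. Differentiate in $y$ and in $\tilde y$, and set $\tilde y=y$. This gives $Z_k^\top M_{kl}Z_l=O(h^\rho)$. By (6), every layer satisfies

$$\Psi^\top J_0\Psi=J_0+O(h^r),\qquad\det\Psi=1+O(h^r). \tag{9}$$

From now on, let $\kappa=0$.

*Step 2: reduction to a feedforward circuit.* Take a bipartite circuit with $[g]_\rho\ne0$, and form the Picard iterates of (3):

$$U_k^{(0)}=u_k\mathbf 1,\qquad U_k^{(t+1)}=u_k\mathbf 1+h\sum_lV_{kl}A_{kl}\sigma(U_l^{(t)}).$$

They satisfy $U_k^{(t)}=U_k+O(h^{t+1})$. The iterates with $t\le\rho$ are the stage vectors of a bipartite feedforward circuit, in which iterate $t$ has level $\rho-t$. Two neurons of level zero in this circuit therefore have $[g]_\rho\ne0$. Call them $1$ and $2$. They drive no other neuron.

*Step 3: averaging over the preactivations.* Vary the preactivations $u_1,u_2$ of these two neurons only. The differences $U_1-u_1\mathbf 1$ and $U_2-u_2\mathbf 1$ are $O(h)$ and do not depend on $(u_1,u_2)$. Taylor's formula gives

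$$[g]_\rho=\sum_{i,j=0}^{\rho}g_{ij}\,\sigma^{(i)}(u_1)\,\sigma^{(j)}(u_2).$$

The constants $g_{ij}$ are not all zero, and $g_{00}=0$ because $\mathbf 1^\top M_{12}\mathbf 1=\kappa=0$. Put

$$\tilde g=\sigma'(U_1)^\top M_{12}\,\sigma'(U_2)=\partial_{u_1}\partial_{u_2}g.$$

Then

$$[\tilde g]_\rho=\sum_{i,j}g_{ij}\,\sigma^{(i+1)}(u_1)\,\sigma^{(j+1)}(u_2).$$

The functions $\sigma',\sigma'',\dots$ are linearly independent, as their Fourier transforms show. Hence $[\tilde g]_\rho$ is not identically zero. Its integral over $\mathbb R^2$ is zero, since $g_{00}=0$ and $\int\sigma^{(i+1)}=0$ for $i\ge1$. It therefore takes both signs. Fix $(u_1,u_2)$ at which it has the desired sign.

*Step 4: closing a loop.* Add the couplings $V_{12}=-V_{21}=\varepsilon$. The circuit remains graded and bipartite. The matrices $\mathcal A$ and $\mathcal C$ are block triangular with respect to the levels, and only neurons $1,2$ are coupled within a level. Thus

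$$\Delta=\frac{\det(I+h^2\varepsilon^2C_{12}D_2C_{21}D_1)}{\det(I+h^2\varepsilon^2A_{12}D_2A_{21}D_1)}=1+\varepsilon^2h^2\tilde g+O(\varepsilon^3),$$

where $\tilde g$ is evaluated at $\varepsilon=0$. By joint analyticity in $(h,\varepsilon)$,

$$[\Delta]_r=\varepsilon^2[\tilde g]_\rho+O(\varepsilon^3).$$

Fix $\varepsilon$ so small that $[\Delta]_r$ has the desired sign.

Since $[\Delta]_r$ is continuous in $V$, Lemma 7 gives a skew-symmetric bipartite circuit for which it has the same sign. This circuit comes from a separable layer. Equations (5) and (9) now prove ii). ∎

### C. Proof of Lemma 5

We use the following theorem of [20]. If $H$ is real and $J_0H$ is skew-symmetric, then $S^{-1}HS=\mathrm{diag}(G,G^\top)$ for some real $S\in\mathrm{Sp}(n)$ and $G\in\mathbb R^{d\times d}$.

Apply it to $H=J_0^{-1}X^\top J_0X$, with $X$ invertible. Writing $\hat G=\mathrm{diag}(G,I_d)$, we get $(XS)^\top J_0(XS)=\hat G^\top J_0\hat G$. Hence

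$$X\in\mathrm{Sp}(n)\,\hat G\,\mathrm{Sp}(n),\qquad\det G=\det X. \tag{10}$$

Let $\Sigma$ be the set of invertible $G$ for which $\hat G$ lies in the given semigroup. It is closed under products. It is also closed under similarity, since $\mathrm{diag}(T,T^{-\top})$ is symplectic. By (10), it contains a matrix $G_0$ with determinant $\det\Psi$ and with the eigenvalue $1$. Again by (10), it suffices to show that $\Sigma$ contains all $d\times d$ matrices of determinant $(\det\Psi)^\mu$.

Let $\mathcal X$ be the set of $x\in\mathbb R^d$ such that some element of $\Sigma$ has eigenvalues $\exp(x_1),\dots,\exp(x_d)$. This set is invariant under permutations. It is closed under addition, because a matrix with real spectrum is similar to an upper triangular one with its eigenvalues in any prescribed order.

Put $G_0$ in real Jordan form, with eigenvalues $\lambda_i$. Let $T$ be the diagonal matrix equal to $\mathrm{diag}(1,-1)$ on each $2\times2$ rotation-scaling block and to $1$ elsewhere. Then $G_0\,(TG_0T)\in\Sigma$ has eigenvalues $|\lambda_i|^2$. So $\mathcal X$ contains a vector with a zero entry and with sum $\gamma=2\log\det\Psi\ne0$.

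Move the zero to position $i$, and add the $d-1$ cyclic shifts of the other entries. This gives $\gamma(\mathbf 1-e_i)\in\mathcal X$. The vector $\sum_ii\,\gamma(\mathbf 1-e_i)\in\mathcal X$ has distinct entries. Hence $\Sigma$ contains a positive diagonal matrix $\Lambda$ with distinct entries and determinant $\delta=(\det\Psi)^{d^3-d}$.

For every upper triangular unipotent $B$, the matrix $\Lambda B$ is similar to $\Lambda$. Multiply it on the left by the other $d-1$ cyclic shifts of $\Lambda$. This gives $\delta B\in\Sigma$. By similarity, the same holds for every unipotent $B$.

By Gaussian elimination, every matrix in $\mathrm{SL}(d)$ is a product of $t$ unipotent matrices, where $t$ depends only on $d$. Thus $\delta^t\,\mathrm{SL}(d)\subseteq\Sigma$, and we may take $\mu=td(d^3-d)$. ∎

### D. Proof of Proposition 1

*i)* Since $\sigma$ and its derivatives are bounded, the $r$-th derivative of $\Delta$ in $h$ is bounded uniformly in $u$, in $\|K\|\le R$ and in small $h$. Hence the estimate $\det\Psi=1+O(h^r)$ in (9) is uniform. Multiply over the layers and use $\|X\|\ge|\det X|^{1/n}$.

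*ii)* By Lemma 2 or Lemma 3, there is a separable layer $(K,u)$ with $\|K\|\le R$ and $[\det\Psi]_r<0$. Write

$$\Psi=I+hJ_0S+O(h^2),\qquad\Psi^\top J_0\Psi=J_0+h^r\Omega+O(h^{r+1}).$$

Here $S=K^\top\mathrm{diag}(\sigma'(u))K$ is block diagonal and positive semidefinite. Both of its blocks are nonzero, since otherwise $W=0$. The matrix $\Omega$ is skew-symmetric, and $\operatorname{tr}(J_0^{-1}\Omega)=2[\det\Psi]_r<0$.

Let $\Gamma$ be the finite group of matrices $\mathrm{diag}(T_0,T_0)$, with $T_0$ a signed permutation matrix. Its elements are orthogonal and commute with $J_0$. One period of the network has one layer for each $T\in\Gamma$, with weight matrix $KT$. Choose the biases so that the preactivation equals $u$ in every layer along the trajectory of $y_0=0$.

All these layers have the same matrix $W$. By (4) and Lemma 1, layer $T$ has Jacobian $T^\top\Psi T$, and its displacement is $T^\top$ times that of the original layer. Since $\sum_{T\in\Gamma}T=0$, the period map fixes the origin.

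Averaging over $\Gamma$ replaces each $d\times d$ block of a matrix by a multiple of $I_d$ with the same trace. Hence $\bar S=\sum_TT^\top ST$ is positive definite, and $\sum_TT^\top\Omega T=-\theta J_0$ with $\theta>0$. The Jacobian $\Pi$ of the period map at the origin therefore satisfies

$$\Pi=I+hJ_0\bar S+O(h^2),\qquad\Pi^\top J_0^\top\Pi=(1-\theta h^r)J_0^\top+\Xi, \tag{11}$$

where $\Xi=O(h^{r+1})$ is skew-symmetric.

Let $Q$ be the symmetric part of $J_0^\top\Pi/h$. Then $Q=\bar S+O(h)$ is uniformly positive definite for small $h$. Multiply the second equation in (11) on the right by $\Pi/h$, and take symmetric parts. The symmetric part of $\Xi\Pi$ equals that of $\Xi(\Pi-I)$, which is $O(h^{r+2})$. Thus

$$\Pi^\top Q\,\Pi=(1-\theta h^r)Q+O(h^{r+1}).$$

In the norm defined by $Q$, the matrix $\Pi$ has norm at most $1-\theta h^r/4$ for small $h$. On a sufficiently small $Q$-ball about the origin, the Jacobian of the period map has norm at most $1-\theta h^r/8$. This ball is invariant, so the bound can be iterated. The change of norm and an incomplete last period contribute a factor bounded independently of $h$. ∎

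### E. Construction for Theorem 2 ii)

We construct a layer with $\det\Psi<0$. The method is explicit, so $\Delta=\det(I+h\mathcal C)$ is continuous in $V$. By Lemma 7 and (5), it suffices to find a graded circuit with $\Delta<0$.

*Step 1: a negative determinant.* We first find stages $i_1,\dots,i_L$ and a skew-symmetric $L\times L$ matrix $W$ such that the matrix $B_{kl}=W_{kl}c_{i_ki_l}$ has $\det B<0$.

If $c_{ij}c_{ji}<0$ for some $i,j$, take these two stages and $W_{12}=1$. Then $\det B=c_{ij}c_{ji}<0$.

Otherwise, (7) fails for some sequence, necessarily with $L\ge3$. Denote its two sides by $\pi_+\ne\pi_-$. Put $W_{k,k+1}=-W_{k+1,k}=x_k$, with indices modulo $L$, and let all other entries be zero.

If $L$ is odd, only the two full cycles contribute to the determinant. Thus

$$\det B=(\pi_+-\pi_-)\prod_kx_k,$$

which is negative for suitable $x_k$.

If $L$ is even, the two perfect matchings also contribute. Let $x,\alpha_+,\alpha_-$ be the products of $x_k$, $c_{i_ki_{k+1}}$ and $c_{i_{k+1}i_k}$ over odd $k$. Let $z,\beta_+,\beta_-$ be the same products over even $k$. Then

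$$\det B=\alpha_+\alpha_-x^2-(\pi_++\pi_-)xz+\beta_+\beta_-z^2=(\alpha_+x-\beta_-z)(\alpha_-x-\beta_+z).$$

The two linear forms are independent, because $\alpha_+\beta_+-\alpha_-\beta_-=\pi_+-\pi_-\ne0$. Their product is therefore negative for suitable $x,z$.

For a PRK method, give neuron $k$ the type of stage $i_k$. In each case above, consecutive stages are linked, so $W$ is bipartite. Finally, scale $W$ up until

$$\det\big(I+h\sigma'(0)B\big)<0. \tag{12}$$

*Step 2: saturating all other stages.* We now arrange that neuron $k$ has a non-negligible slope only at stage $i_k$.

By Lemma 6, choose for each $k$ a feedforward circuit containing a neuron of the same type whose stage vector $\xi_k$ has distinct entries. Place these circuits at positive levels and the $L$ neurons at level zero. Give neuron $k$ the incoming weights of that neuron multiplied by $\lambda$, and adjust its preactivation so that (3) reads

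$$U_{k,i}=\tau_k+\lambda(\xi_{k,i}-\xi_{k,i_k})+h\sum_{l=1}^LW_{kl}\sum_{j\in\mathcal I_l}a_{ij}\,\sigma(U_{l,j}).$$

Here we choose

$$\tau_k=-h\sum_{l=1}^LW_{kl}\sum_{j\in\mathcal I_l}a_{i_kj}\,\zeta_{l,j},\qquad\zeta_{l,j}=\lim_{\lambda\to\infty}\sigma\big(\lambda(\xi_{l,j}-\xi_{l,i_l})\big).$$

Let $\lambda\to\infty$. Since $\sigma$ is bounded, for $i\ne i_k$ we have $|U_{k,i}|\to\infty$ and $\sigma(U_{k,i})\to\zeta_{k,i}$. Since $a_{ij}=0$ for $j\ge i$, induction on the stage index gives $U_{k,i_k}\to0$ and $\sigma(U_{k,i_k})\to\zeta_{k,i_k}$. Consequently,

$$D_k\to\sigma'(0)\,e_{i_k}e_{i_k}^\top.$$

By block triangularity, only the $L$ neurons of level zero contribute to $\Delta$. In the limit, their block of $\mathcal C$ has nonzero columns only at the indices $(k,i_k)$. Therefore

$$\Delta\to\det\big(I+h\sigma'(0)B\big),$$

and (12) gives $\Delta<0$ for large $\lambda$. ∎
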